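\documentclass[reqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Fl}{\mathbf F}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Ginzburg--Landau approximation of Gilbert--Steiner networks in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonafini, Orlandi and Oudet recovered Steiner trees and single sink Gilbert--Steiner networks in $\R^n$, $n\ge3$, from coupled Ginzburg--Landau energies on a domain perforated by tubes of width $\delta$, by letting first $\eps\to0$ and then $\delta\to0$. We prove that a single limit suffices if $|\log\delta|=o(|\log\eps|)$, and that it can fail if $\delta$ is any power of $\eps$. For tubes in general position and $|\log\delta|\le|\log\eps|^{1/2}$, we compute the minimal energy up to a bounded error. In this range the Jacobians of maps with bounded energy excess lie within $O(|\log\eps|^{-1/2})$ of an optimal network, and this rate is optimal. We assume no calibration, uniqueness or nondegeneracy of the network.
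\end{abstract}

\section{Introduction}

Let $P_1,\dots,P_N$ be distinct points of $\R^n$ and let $0\le\alpha\le1$. A network is a union $L=\bigcup_{i=1}^{N-1}\lambda_i$ of simple rectifiable arcs, with $\lambda_i$ going from $P_i$ to $P_N$. The single sink Gilbert--Steiner problem \cite{BCM} is
\[
I_\alpha=\min_L I_\alpha(L),\qquad I_\alpha(L)=\int_L\Big(\sum_{i=1}^{N-1}\mathbf 1_{\lambda_i}\Big)^\alpha d\mathcal H^1 .
\]
For $\alpha=0$ it is the Euclidean Steiner tree problem.

Several phase field approximations of such problems are available, see for instance \cite{OS,BOO1,CFM}. For $n\ge3$, Bonafini, Orlandi and Oudet \cite{BOO}, building on \cite{MM,ABO2}, represent each $\lambda_i$ as the vortex line of a map $u_i$ with values in $\R^{n-1}$. The maps are defined outside tubes of width $\delta$ around an auxiliary polygonal graph $\Gamma$, and their energy densities are coupled through a norm. The main result of that paper, \cite[Theorem 4.6]{BOO}, says that the Jacobians of minimizers subconverge to an optimal network when first $\eps\to0$ and then $\delta\to0$. It gives no error estimate and no rule for choosing $\delta$ in terms of $\eps$.

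Here we supply both, for the same functionals $F_{\eps,\delta}$ and for all $n\ge3$, $N\ge2$ and $\alpha\in[0,1]$ (Theorem \ref{thm:main}). For every $\Gamma$, the two limits can be taken together as long as $|\log\delta|=o(|\log\eps|)$. Suppose moreover that $\Gamma$ meets the optimal networks only at the points $P_i$, which a small perturbation of $\Gamma$ ensures. Then, with an explicit constant $\beta$ and uniformly for $0<\eps\le\delta\le\delta_0$,
\[
\inf F_{\eps,\delta}=\beta I_\alpha|\log\eps|+\beta\,\mathcal H^1(\Gamma)|\log\delta|+O\Big(1+\frac{|\log\delta|^2}{|\log\eps|}\Big),
\]
and the Jacobians of minimizers are at flat distance
\[
O\Big(\frac1{|\log\eps|^{1/2}}+\frac{|\log\delta|}{|\log\eps|}\Big)
\]
from an optimal network. Proposition \ref{prop:sharp} shows in which sense the condition on $\delta$ and the exponent $1/2$ are optimal.

For a single map, sharp lower bounds in terms of minimal connections go back to Rivi\`ere \cite{Ri} and Sandier \cite{Sa2}. Rom\'an \cite{Ro} proved a general lower bound at fixed $\eps$ in $\R^3$, with an error of order $\log|\log\eps|$. The arguments of \cite{Sa2,Ro} use the duality for minimal connections, that is, a calibration. For branched networks no such tool is available in general, and the related work \cite{BLMO} takes a calibration as a hypothesis. The results of \cite{CO,CFW} for general vacuum manifolds identify limits and do not give rates.

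Our proof treats small and large scales separately. At small scales we extract a vortex curve from each map, using a random arrangement of hyperplanes in place of the grid of \cite{ABO2}. We then reroute these curves into a tree, along shortest paths for the linearized cost. Linearizing a concave cost is a classical idea in branched transport, compare \cite{San}. At large scales we slice across the edges of an optimal network and distinguish good and bad slices, as is done for vortex filaments in \cite{CJ,RSS}. The two contributions come from disjoint sets, and the intermediate scale cancels in their sum.

Section \ref{sec:pre} contains notation and the estimates on slices. Section \ref{sec:net} proves a stability inequality for networks. Section \ref{sec:app} contains the lower and upper bounds and the main theorem.

\section{Preliminaries and notations}\label{sec:pre}

Throughout, $n\ge3$, $k=n-1$ and $A=\{P_1,\dots,P_N\}\subset\bar B_1$. We let $\omega$ be the volume of the unit ball of $\R^k$ and set
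\[
\beta=(k-1)^{k/2}\omega,\qquad \ell=|\log\eps| .
\]
Constants $c,C>0$ may depend on the fixed data, but never on $\eps$, $\delta$ or the maps.

\smallskip
\textbf{Ginzburg--Landau functionals.} The potential $W\colon\R^k\to[0,\infty)$ is continuous, vanishes on $\mathbb S^{k-1}$ and satisfies $W(y)\ge c\,|1-|y||^k$. This includes all potentials allowed in \cite{BOO}. We put
\[
e_\eps(u)=\frac1k|Du|^k+\frac1{\eps^k}W(u).
\]
In \cite{BOO} the weight of $W$ is written $\eps^{-2}$. We have only renamed the parameter, so that $\eps$ is the radius of a vortex core.

\smallskip
\textbf{Currents and Jacobians.} We write $\|T\|$ for the mass of a current in $\R^n$, and $\Fl(T)=\inf\{\|S\|:T=\partial S\}$ for the flat norm used in \cite{ABO2,BOO}. For $u\in W^{1,k}(\Omega;\R^k)$, let $\star Ju$ be the $1$-current associated with $Ju=du^1\wedge\dots\wedge du^k$, extended by zero outside $\Omega$.

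Recall that $Ju=\frac1k\,dj(u)$, where $|j(u)|\le C|u||Du|^{k-1}$ and $j(fu)=f^kj(u)$ for scalar $f$. If $u'=u/\max(|u|,r)$ with $r\in\{\frac12,1\}$, it follows that
\[
|j(u')-j(u)|\le C|1-|u||\,|Du|^{k-1}\le C\eps\, e_\eps(u).
\]
Hence, for maps defined on all of $\R^n$,
\begin{equation}\label{eq:trunc}
\Fl(\star Ju'-\star Ju)\le C\eps\int_{\R^n}e_\eps(u).
\end{equation}
We write $\hat u=u/\max(|u|,\frac12)$.

\smallskip
\textbf{Vortex balls.} We need a version of the ball construction of Jerrard \cite{Je} and Sandier \cite{Sa1}, and we include the proof. For a large constant $C_1$ let
\[
g(\sigma)=\frac{\beta}{\sigma+C_1\eps^{1/k}\sigma^{1-1/k}+C_1\eps},\qquad G(\sigma)=\int_0^\sigma g .
\]
Both $g(\sigma)$ and $G(\sigma)/\sigma$ decrease, and $|G(\sigma)-\beta\log(\sigma/\eps)|\le C$ for $\sigma\ge\eps$.

\begin{lemma}\label{lem:balls}
Let $\eps$ be small and let $u\in C^1(\R^k;\R^k)$, $|u|\le1$, be a constant unit vector outside a ball. Put $E(Y)=\int_Ye_\eps(u)$ and assume $E(\R^k)\le\eps^{-1/8}$. There are finitely many disjoint closed balls $B_j$ whose interiors cover $\{|u|\le\frac12\}$, with radii $r_j$ and degrees $d_j=\deg(u,\partial B_j)$, such that for $\sigma=\eps^{1/4}$
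\begin{equation}\label{eq:balls}
r_j\ge\sigma|d_j|,\qquad E(B_j)>r_jG(\sigma)/\sigma .
\end{equation}
Given any such family, call the centre of a ball with $d_j\ne0$ a \emph{vortex}. Then:
\begin{itemize}
\item[(a)] $\sum_jr_j\le\eps^{1/8}$ and $E(B_j)\ge\frac23\beta|d_j|\ell$.
\item[(b)] If $a$ is a vortex and $8\eps^{1/8}\le R\le1$, then $E(B_R(a))\ge\beta\log(R/\eps)-C_0$.
\item[(c)] If in addition $E(B_R(a))<\frac43\beta\ell$, and $Y$ is a finite union of balls with total radius at most $\rho$, where $\rho\ge\eps^{1/8}$, then $E(B_R(a)\setminus Y)\ge\beta\log(R/\rho)-C$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1.} If $|u|>\frac12$ on a sphere $\partial B_t$ and the degree is $d\neq0$, then
\begin{equation}\label{eq:sphere}
\int_{\partial B_t}e_\eps(u)\ge g(t/|d|).
\end{equation}
Indeed, put $\sigma=t/|d|$ and $b=1-\min_{\partial B_t}|u|$. The degree formula for $u/|u|$, with the arithmetic-geometric mean and H\"older inequalities, bounds the integral from below by $(1-b)^k\beta/\sigma$. This suffices if $\sigma\le C_2\eps$ and $C_1\ge2^kC_2$.

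Otherwise $t\ge\eps$. By Morrey's inequality on the sphere, either $\int_{\partial B_t}|Du|^k\ge b^k/\eps$, or $1-|u|\ge b/2$ on a cap of radius $c\eps$. In both cases the integral is at least $cb^k/\eps$. So either it exceeds $\beta/\sigma$, or $b\le C(\eps/\sigma)^{1/k}$. For $C_2$ and $C_1$ large, \eqref{eq:sphere} follows.

\emph{Step 2.} If $|u(x)|\le\frac12$, there is $r\le\eps$ with $E(B_r(x))>c_1r/\eps$, for a small constant $c_1$. If not, Poincar\'e's inequality on dyadic balls shows that the mean of $|u-u(x)|$ on $B_\eps(x)$ is at most $Cc_1^{1/k}\le\frac14$. The potential term then gives $E(B_\eps(x))>c_1$, a contradiction.

Apply Vitali's lemma to a finite cover by such balls. Then merge: as long as two closed balls intersect, replace them by a ball that contains both and whose radius is the sum of the radii. We obtain disjoint balls with $E(B_j)>c_1r_j/(3\eps)\ge g(0)r_j$. They satisfy \eqref{eq:balls} for very small $\sigma$.

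Now increase $\sigma$ up to $\eps^{1/4}$. Expand the balls with $r_j=\sigma|d_j|$ so as to keep this equality, leave the others fixed, and merge whenever balls touch. Expansion preserves \eqref{eq:balls} by \eqref{eq:sphere}. The fixed balls keep it because $G(\sigma)/\sigma$ decreases. Merging preserves it because radii and degrees add.

\emph{Step 3.} Item (a) follows from $G(\eps^{1/4})\ge\frac23\beta\ell\ge1$. If $E(B_R(a))\ge\frac43\beta\ell$, then (b) is clear. Otherwise $B_R(a)$ contains only one ball of nonzero degree. Every sphere $\partial B_t(a)$, $t<R$, that misses all the balls therefore has nonzero degree and carries energy at least $g(t)$.

In (c) the excluded radii have measure at most $4\rho$, which gives the lower bound $G(R)-G(4\rho)$. For (b), let $\rho\in[\eps^{1/4},\eps^{1/8}]$ be the total radius of the balls meeting $B_{R/2}(a)$. These balls lie in $B_R(a)$ and, by \eqref{eq:balls}, carry energy at least $G(\rho)$. Thus
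\[
E(B_R(a))\ge G(\rho)+G(R/2)-G(2\rho)\ge G(R/2)-\beta\log2.\qedhere
\]
\end{proof}

\textbf{Slices.} Let $w\in C^1(\R^n;\R^k)$, $|w|\le1$, be a constant unit vector outside $B_{11}$. For a unit vector $\tau$, we call $H_{\tau,t}=\{x\cdot\tau=t\}$ \emph{regular} if the restriction of $w$ to it has energy at most $\eps^{-1/8}$. On each regular hyperplane we fix balls as in Lemma \ref{lem:balls}. The other hyperplanes have no vortices, by convention. A family admissible at $t$ remains admissible at nearby levels, so the choice can be made Borel in $t$.

The next lemma is a rough form of the Jacobian estimate of Jerrard and Soner \cite{JS}. Here $\chi_s$ is a standard mollifier supported in $B_s$.

\begin{lemma}\label{lem:jac}
For small $\eps$ and $2\eps^{1/8}\le s\le1$,
\[
|(\star J\hat w)*\chi_s|(x)\le\frac{C}{s^n\ell}\int_{B_{2s}(x)}e_\eps(w)+\frac{C\eps^{1/(8k)}}{s^{n+1}}\int_{\R^n}e_\eps(w).
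\]
\end{lemma}

\begin{proof}
Let $\phi=\chi_s(x-\cdot)$, and let $H$ be a coordinate hyperplane on which the restriction of $w$ has energy $E$. If $H$ is regular, then $J\hat w|_H$ is supported in the balls $B_j$ and has integral $\omega d_j$ on $B_j$. Writing $a_j$ for the centres,
\[
\Big|\int_H\phi\,J\hat w\Big|\le\omega\sum_j|d_j|\phi(a_j)+C\|D\phi\|_\infty\eps^{1/8}E .
\]
If $H$ is not regular, integration by parts bounds the left side by $C\|D\phi\|_\infty E^{1-1/k}\le C\|D\phi\|_\infty\eps^{1/(8k)}E$. Use Lemma \ref{lem:balls}(a) and integrate over parallel hyperplanes.
\end{proof}

\section{Gilbert--Steiner problems and stability}\label{sec:net}

Optimal networks exist and are trees with straight edges, contained in the convex hull of $A$ \cite{BCM}. For a polygonal tree network $L$ we count the points of $A$ among the vertices. We write $\Lambda_i$ for the current carried by $\lambda_i$, and $m_S$ for the number of arcs $\lambda_i$ that contain the edge $S$.

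\begin{definition}
A \emph{topology} is an abstract finite tree with $N$ vertices labelled $1,\dots,N$, rooted at the vertex $N$, in which every unlabelled vertex has at least two children. If $\alpha=1$ we allow only the star centred at the root. A \emph{placement} $p$ maps the vertices to $\R^n$ and sends the vertex $j$ to $P_j$. Its cost is
\[
f(p)=\sum_am_a^\alpha|p_a^+-p_a^-|,
\]
where $p_a^\pm$ are the images of the ends of the edge $a$, and $m_a\ge1$ is the number of labelled vertices that $a$ separates from the root.
\end{definition}

There are finitely many topologies. The finiteness statement below is known, compare \cite{CMS}. What we need is quadratic growth, also at minimizers where some edges collapse.

\begin{lemma}\label{lem:stab}
There are finitely many optimal networks. For every topology and every placement $p$ in $B_{12}$ there is an optimal network $L$ such that, for all edges $a$ and all $x\in B_{12}$,
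\[
f(p)+m_a^\alpha\big(|p_a^--x|+|x-p_a^+|-|p_a^+-p_a^-|\big)\ge I_\alpha+c\dist(x,L)^2 .
\]
\end{lemma}

\begin{proof}
The bracket is at least $c\dist(x,[p_a^-,p_a^+])^2$. This settles the case $\alpha=1$, where the only optimal network consists of the segments $[P_i,P_N]$. Let $\alpha<1$.

Extracting simple arcs from the images of the paths to the root gives a network of cost at most $f(p)$. The inequality is strict if part of an edge is left out, or if two edges overlap along a segment. Thus $f\ge I_\alpha$. If $f(p)=I_\alpha$, the image of $p$ is an optimal network and no edges overlap. For topologies with $\min f>I_\alpha$ the asserted inequality is trivial, so assume $\min f=I_\alpha$.

The convex function $f$ has only one minimizer. Suppose that $p\pm\xi$ are minimizers with $\xi\ne0$, and put $b_a=p_a^+-p_a^-$, $\xi_a=\xi_a^+-\xi_a^-$. Each function $t\mapsto|b_a+t\xi_a|$ is affine on $[-1,1]$. So either $b_a=\xi_a=0$, or $b_a\neq0$ and $\xi_a$ is a multiple of $b_a$. Contract the edges of the first kind, and take a vertex $v$ with $\xi(v)\ne0$ as far as possible from the root. It is unlabelled and has at least two children. Since $\xi$ vanishes at the children, the edges to them are parallel to $\xi(v)$. Stationarity of $f$ under translations of $v$ forces the edge to the parent to be parallel to $\xi(v)$ too. Two of these edges must overlap, a contradiction.

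Every optimal network is the image of such a minimizer, so there are finitely many.

Let $p^*$ be the minimizer, and let $f'(\xi)\ge0$ be the one-sided derivative of $f$ at $p^*$. For the edges that do not collapse at $p^*$, let $\xi_a^\perp$ be the component of $\xi_a$ normal to the edge. For bounded $\xi$ vanishing at the labelled vertices,
\[
f(p^*+\xi)-I_\alpha\ge f'(\xi)+c\sum_a|\xi_a^\perp|^2 .
\]
If the right side vanished at some $\xi\ne0$, then $p^*+t\xi$ would be a minimizer for small $t>0$. So it has a positive minimum on the unit sphere. Its two terms are homogeneous of degrees one and two, and hence $f(p)\ge I_\alpha+c|p-p^*|^2$ on bounded sets. Take $L$ to be the image of $p^*$.
\end{proof}

\section{Sharp variational approximation}\label{sec:app}

\subsection{The approximating functionals}

\textbf{Construction of the domain.} As in \cite{BOO}, fix simple polygonal arcs $\gamma_i\subset B_{10}$, oriented from $P_N$ to $P_i$, which meet each other only at $P_N$. Let $\Gamma_i$ be the associated currents, let $\Gamma=\bigcup_i\gamma_i$ and let $|\Gamma|=\mathcal H^1(\Gamma)$.

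For an oriented segment $S$ we use orthonormal coordinates $x=(x',x'')$, with $x'$ along $S$ and $x''\in\R^k$. We orient them so that the distributional Jacobian of $x''/|x''|$ has the orientation of $S$. Fix $\bar c>0$ and set
\[
\rho_S(x')=\min\{1,\bar c\dist(x',\partial S)\},\qquad Z(S,\delta)=\{x'\in S,\ |x''|<\delta\rho_S(x')\}.
\]
This is the tube $U(S,\delta,\bar c\delta)$ of \cite{BOO}. We always assume $0<\eps\le\delta\le\delta_0$. Here $\delta_0\le\frac13$ is so small that the tubes around the segments of $\Gamma$ are disjoint and compactly contained in $B_{10}$. The domain is
\[
\Omega_\delta=B_{10}\setminus\bigcup_{S\subset\Gamma}\overline{Z(S,\delta)}.
\]

\begin{definition}
The graph $\Gamma$ is in \emph{general position} if $\Gamma\cap L=A$ for every optimal network $L$.
\end{definition}

Since $n\ge3$ and there are finitely many optimal networks, this is achieved by subdividing the $\gamma_i$ and slightly moving the vertices outside $A$.

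\smallskip
\textbf{Boundary datum and functionals.} Fix $y_0\in\mathbb S^{k-1}$. Let $H^\delta$ be the set of $U=(u_1,\dots,u_{N-1})$ with $u_i\in W^{1,k}(\Omega_\delta;\R^k)$, such that $u_i$ has trace $x''/|x''|$ on the tubes around $\gamma_i$ and trace $y_0$ on the rest of $\partial\Omega_\delta$. Let $\Psi(z)=(\sum_i|z_i|^{1/\alpha})^\alpha$ for $\alpha>0$ and $\Psi(z)=\max_i|z_i|$ for $\alpha=0$. The functional of \cite{BOO} is
\[
F_{\eps,\delta}(U)=\int_{\Omega_\delta}\Psi\big(e_\eps(u_1),\dots,e_\eps(u_{N-1})\big)\,dx .
\]
We write $F_{\eps,\delta}(U,K)$ for the same integral over $K\cap\Omega_\delta$. The distance from $U$ to a network is measured by
\[
D(U,L)=\sum_{i=1}^{N-1}\Fl(\star Ju_i-\omega\Lambda_i).
\]

\smallskip
\textbf{Filling the tubes.} Let $\Phi_S(x)=x''/\max\{|x''|,\eps\rho_S(x')\}$. Direct computation gives
\begin{equation}\label{eq:Phi}
\int_{Z(S,\delta)}e_\eps(\Phi_S)=\beta\mathcal H^1(S)\log(\delta/\eps)+O(1).
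\end{equation}
By the coarea formula, $\star J\Phi_S$ is the integral over $|y|<1$ of the curves $x'\mapsto(x',\eps\rho_S(x')y)$. So it is within flat distance $C\eps$ of $\omega[\![S]\!]$.

Extend $u_i$ to $\tilde u_i\in W^{1,k}_{\rm loc}(\R^n;\R^k)$ by $\Phi_S$ in the tubes around $\gamma_i$ and by $y_0$ elsewhere. Let $\tilde F(U)$ be the energy of $(\tilde u_1,\dots,\tilde u_{N-1})$ on $\R^n$. By \eqref{eq:Phi}, the \emph{excess} $\mathcal X(U)=\tilde F(U)-\beta(I_\alpha+|\Gamma|)\ell$ satisfies
\begin{equation}\label{eq:excess}
\mathcal X(U)=F_{\eps,\delta}(U)-\beta I_\alpha|\log\eps|-\beta|\Gamma||\log\delta|+O(1).
\end{equation}

\subsection{Vortex curves}

In this subsection and the next we fix $U\in H^\delta$ with $\tilde F(U)\le M\ell$. Constants may depend on $M$. Set
\[
\zeta=\delta/\ell,\qquad \kappa=|\log\zeta|,\qquad s=\zeta^{n+3},\qquad q=\beta\log(s/\eps)-C_0 .
\]
Note that $\zeta\ell\le1$ and $\beta\ell-C\kappa\le q\le\beta\ell$. Until the last step of Proposition \ref{prop:lower} we assume
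\begin{equation}\label{eq:regime}
\eps\le\eps_0,\qquad\eps\le\zeta^{b},
\end{equation}
with $\eps_0$ small and $b=b(n)$ large. Then $q\ge\beta\ell/2$, and every positive power of $\eps$ appearing below is negligible compared with the powers of $\zeta$.

Let $O_j$ be the union of the open balls of radius $j\zeta$ around the vertices of $\Gamma$. Since $\delta\zeta=\ell\zeta^2$, the compact set
\[
K_0=\{\dist(\cdot,\Gamma)\le2\zeta^2\}\setminus O_{1/4}
\]
lies inside the tubes.

Let $w_i$ be a mollification of $\tilde u_i/\max(|\tilde u_i|,1)$, and put $e_i=e_\eps(w_i)$ and $\mu=\Psi(e_1,\dots,e_{N-1})\,dx$. Truncation does not increase the energy density. So, by \eqref{eq:trunc}, a small enough mollification radius gives $|w_i-\tilde u_i|\le\frac14$ on $K_0$, and
\begin{gather}
\mu(Y)\le1+\int_Y\Psi\big(e_\eps(\tilde u_1),\dots,e_\eps(\tilde u_{N-1})\big)\quad\text{for all Borel sets }Y,\label{eq:mu}\\
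\Fl(\star J\hat w_i-\star Ju_i-\omega\Gamma_i)\le C\eps\ell.\label{eq:Jw}
\end{gather}

Finally, fix a $\zeta$-dense set $\Theta\subset\mathbb S^{n-1}$ with $\#\Theta\le C\zeta^{-k}$. We include in it the coordinate vectors and the directions of the edges of all optimal networks.

\begin{lemma}\label{lem:curve}
For each $i$ there is a polygonal curve $\Sigma_i\subset B_{12}$ from $P_N$ to $P_i$, of length at most $\zeta^{-n}$, with the following properties.
\begin{itemize}
\item[(a)] $\dist(\Sigma_i\setminus O_1,\Gamma)\ge10s$.
\item[(b)] For each $\tau\in\Theta$ and all $t$ outside a set of measure at most $s^2$, every point of $(\Sigma_i\setminus O_2)\cap H_{\tau,t}$ is within distance $s$ of a vortex of $w_i$ in $H_{\tau,t}$.
\item[(c)] $\Sigma_i\setminus O_3$ is covered by at most $C/s$ balls of radius $6s$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the arrangement.} Let $h=s^8$. For each $\tau\in\Theta$ and each interval $[jh,(j+1)h)$ meeting $[-13,13]$, choose $t$ uniformly at random in the interval and select $H_{\tau,t}$. All choices are independent. At most $h^{-2}$ hyperplanes are selected. Fix also a family of at most $Cs^{-n}$ balls $Q$ of diameter $s$, such that every subset of $B_{12}$ of diameter at most $s/4$ lies in one of them. With positive probability, all of the following hold.
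\begin{enumerate}
\item The total energy of $w_i$ on the selected hyperplanes is at most $C\ell\,\#\Theta/h$. In particular they are all regular.
\item No ball of a selected hyperplane meets another selected hyperplane.
\item Let $\tau\in\Theta$, let $Q$ be in the family, and let $J$ be a union of consecutive intervals. If all selected $H_{\tau,t}$ with $t\in J$ have a vortex in $Q$, then the set of all $t\in J$ for which $H_{\tau,t}$ has no vortex in $Q$ has measure at most $\sqrt h$.
\item No selected hyperplane contains a vertex of $\Gamma$, and no two of them meet on $\Gamma$.
\end{enumerate}
Indeed, (1) has probability at least $\frac12$ by Markov's inequality. By Lemma \ref{lem:balls}(a), (2) fails with probability at most $2h^{-5}\eps^{1/8}$. The selected levels miss a given subset of $J$ of measure at least $\sqrt h$ with probability at most $\exp(-h^{-1/2})$. There are at most $h^{-C}$ triples $(\tau,Q,J)$, so (3) also fails with small probability. Property (4) holds almost surely.

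\emph{Step 2: the curve.} The selected hyperplanes cut $\R^n$ into convex cells. Those meeting $B_{12}$ have diameter at most $Ch$. For an oriented facet $F$ let $d(F)=\omega^{-1}\int_FJ\hat w_i$. By (2), this is the sum of the degrees of the balls in $F$. By Stokes' theorem, the numbers $d(F)$ sum to zero over the boundary of each cell.

Let $\Gamma_i\cdot F$ be the intersection number. Then $d(F)-\Gamma_i\cdot F$ is an integer flow on the dual graph, whose only source and sink are the cells of $P_i$ and $P_N$. These two cells are therefore joined by a simple path that crosses only facets of nonzero flow. In each of these facets choose a vortex if there is one, and any relative interior point otherwise. Let $\Sigma_i$ join $P_N$, these points and $P_i$ in order. It meets the selected hyperplanes only at the chosen points.

By (1) and Lemma \ref{lem:balls}(a), at most $C\#\Theta/h$ facets have nonzero flow. So the length of $\Sigma_i$ is at most $C\zeta^{-k}\le\zeta^{-n}$.

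If $F\subset K_0$, then $w_i$ and $\tilde u_i$ have the same degree on $\partial F$, namely $\Gamma_i\cdot F$. So the flow through $F$ vanishes. This proves (a), and shows that all chosen points outside $O_1$ are vortices.

\emph{Step 3.} Cut $\Sigma_i$ into at most $5\zeta^{-n}/s$ arcs of length at most $s/4$. An arc not contained in $O_2$ misses $O_1$ and lies in some $Q$. Every selected hyperplane that meets this arc has a vortex in $Q$. By (3), the same holds for all $H_{\tau,t}$ meeting the arc, except for a set of levels of measure at most $\sqrt h+2h$. The sum over all arcs is at most $15s^3\zeta^{-n}\le s^2$, which proves (b).

If $x\in\Sigma_i\setminus O_3$, some coordinate projection of $\Sigma_i\cap B_s(x)$ has measure at least $s/\sqrt n$. By (b) and Lemma \ref{lem:balls}(b),
\[
\mu(B_{3s}(x))\ge q(s/\sqrt n-s^2)\ge cs\ell .
\]
A maximal $6s$-separated subset of $\Sigma_i\setminus O_3$ thus has at most $C/s$ points, which proves (c).
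\end{proof}

\subsection{Lower-bound inequality}

We first estimate the energy at scales between $\eps$ and $s$. Different vortex curves may approach and leave each other many times, sharing energy whenever they are close. The next lemma deals with this.

\begin{lemma}\label{lem:fine}
There are an optimal network $L$ and compact sets $X_i\subset\Sigma_i$ with the following properties. Each $X_i$ contains $P_i$ and $P_N$, and becomes connected after adding segments of length at most $4s$ and of total length at most $C\zeta$. If $Y$ is the closed $2s$-neighbourhood of $\bigcup_iX_i$, and $d$ is the maximum of $\dist(\cdot,L)$ on $\bigcup_iX_i$, then
\begin{equation}\label{eq:fine}
\mu(Y)\ge q(I_\alpha+cd^2)-C .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a graph.} Cut $\Sigma_i$ into at most $2\zeta^{-n-2}$ closed arcs of length at most $\zeta^2$. Consider the sequences of these arcs that go from the first arc to the last, with consecutive arcs at distance at most $4s$. Choose one with the fewest terms and call it the $i$-th \emph{chain}. Its nonconsecutive arcs are more than $4s$ apart. Let $X_i$ be the union of its arcs. The gaps have total length at most $Cs\zeta^{-n-2}=C\zeta$.

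Partition the closed $2s$-neighbourhood of $X_i$ into Borel sets $R_v$, by assigning each point to a nearest arc $v$ of the chain. For $v$ in the $i$-th chain put $a_v=\int_{R_v}e_i$.

Form a graph whose nodes are the arcs of all the chains. Join consecutive arcs of one chain by a \emph{link}. Join arcs of different chains by a \emph{switch} if their distance is at most $4s$. If $v\ne v'$ and $R_v\cap R_{v'}\ne\emptyset$, then $v$ and $v'$ are joined by a switch.

\emph{Step 2: energy along a path.} Consider a simple path from $v'$ to $v''$ with at most $C\ell$ switches. Call one of its nodes \emph{inner} if it is incident to two links of the path. We claim that
\begin{equation}\label{eq:path}
\sum_{v\text{ inner}}a_v\ge q|x-y|-C\qquad\text{for }x\in v',\ y\in v''.
\end{equation}
Choose $\tau\in\Theta$ with $\tau\cdot(y-x)\ge|x-y|-C\zeta$. The projections of the arcs of the path cover $[\tau\cdot x,\tau\cdot y]$ up to measure $C\zeta$. Discard the projection of $O_2$ and the exceptional levels of Lemma \ref{lem:curve}(b). Discard also the projections of the non-inner arcs and of their neighbours in the path, which have measure at most $C\ell\zeta^2\le C\zeta$.

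For each remaining $t$, the hyperplane $H_{\tau,t}$ meets an arc $v$ that is inner together with both its neighbours. Say these three arcs belong to the $i$-th chain. Then $H_{\tau,t}$ contains a disc of radius $s$, within distance $2s$ of $v$, on which $e_i$ has integral at least $q$. This disc is covered by the regions of the three arcs. Integrating in $t$ and using $q\zeta\le C$ gives \eqref{eq:path}.

If $\alpha=1$, then $\sum_va_v\le\mu(Y)$. Apply \eqref{eq:path} to each chain, splitting one chain at a point that realizes $d$. Lemma \ref{lem:stab} then gives \eqref{eq:fine}. From now on $\alpha<1$.

\emph{Step 3: a tree.} Write $\Psi$ for the density of $\mu$. Put $\psi_i=e_i^{1/\alpha}\Psi^{1-1/\alpha}$, with $\psi_i=0$ where $\Psi=0$, and $\psi_i\equiv0$ if $\alpha=0$. Then $\sum_i\psi_i\le\Psi$, and Young's inequality gives
\begin{equation}\label{eq:young}
m^\alpha e_i\le\alpha m\psi_i+(1-\alpha)\Psi\qquad(m\ge1).
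\end{equation}
For $v$ in the $i$-th chain let $c_v=\int_{R_v}\psi_i$. Give the link $vv'$ length $(c_v+c_{v'})/2$, and give every switch length $1$. The root is the first arc of the first chain, and $z_i$ is the last arc of the $i$-th chain. Let $\varrho(v)$ be the distance from $v$ to the root. All first arcs contain $P_N$, so $\varrho(z_i)\le1+\int_Y\psi_i$.

For each $i$ choose a shortest path from $z_i$ to the root, with the fewest nodes. No switch joins two nonconsecutive nodes of this path. Otherwise the part between them, which contains a switch, could be replaced by that single edge.

Start with the tree $T_0$ consisting of the root. To get $T_i$, follow the $i$-th path until the first node that belongs to $T_{i-1}$ or is joined to it by a switch. Add this part of the path to $T_{i-1}$, together with one such switch if the node is not in $T_{i-1}$. Since $\varrho$ changes by at most $1$ across a switch, induction shows that the distance to the root within $T_i$ is at most $\varrho+2i$. In $T=T_{N-1}$ we therefore have
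\begin{equation}\label{eq:tree}
\sum_i\dist_T(z_i,\text{root})\le\mu(Y)+C .
\end{equation}
In particular, $T$ has at most $C\ell$ switches.

Call a node of $T$ \emph{plain} if it has exactly two edges in $T$ and both are links. The regions of plain nodes are pairwise disjoint. To see this, take two nodes of $T$ joined by a switch of the graph. If they were added at the same stage, they are consecutive on the path and the switch belongs to $T$. Otherwise the later one ended its stage and was attached by a switch. In either case they are not both plain.

Let $Y_T$ be the union of the regions of the plain nodes. Let $m_v$ be the number of $z_i$ whose path to the root in $T$ contains $v$. Each such path pays $c_v$ when it crosses a plain node $v$. By \eqref{eq:young} and \eqref{eq:tree},
\begin{equation}\label{eq:lin}
\begin{aligned}
\sum_{v\text{ plain}}m_v^\alpha a_v&\le\alpha\sum_{v\text{ plain}}m_vc_v+(1-\alpha)\mu(Y_T)\\
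&\le\mu(Y)-(1-\alpha)\mu(Y\setminus Y_T)+C .
\end{aligned}
\end{equation}

\emph{Step 4: stability.} The root, the $z_i$ and the branching nodes of $T$ define a topology. Place the root at $P_N$, each $z_i$ at $P_i$, and every other branching node at a point of its arc. Let $L$ be given by Lemma \ref{lem:stab}, and let $d_T$ be the maximum of $\dist(\cdot,L)$ on the arcs in $T$. Apply \eqref{eq:path} to each branch of $T$, splitting one branch at a point that realizes $d_T$. Lemma \ref{lem:stab} yields
\[
\sum_{v\text{ plain}}m_v^\alpha a_v\ge q(I_\alpha+cd_T^2)-C.
\]
Next, start from an arc that realizes $d$, and follow its chain towards $P_N$ until the first arc that comes within distance $d_T+\zeta$ of $L$. The regions of the arcs passed on the way miss $Y_T$. So \eqref{eq:path} gives $\mu(Y\setminus Y_T)\ge q(d-d_T)-C$. Insert both bounds in \eqref{eq:lin}. Since $0\le d-d_T\le C$, this proves \eqref{eq:fine}.
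\end{proof}

From now on we write
\[
\mathcal R=1+|\log\delta|^2/|\log\eps|,
\]
so that $\kappa^2/\ell\le C\mathcal R$.

\begin{proposition}[Lower-bound inequality]\label{prop:lower}
Let $0<\eps\le\delta\le\delta_0$, let $U\in H^\delta$ satisfy $\tilde F(U)\le M\ell$, and put $\eta=\max\{\mathcal X(U),0\}$. There is an optimal network $L$ such that:
\begin{itemize}
\item[(i)] $\mathcal X(U)\ge-C\kappa$ and $\ell D(U,L)^2\le C(\eta+\kappa)$.
\item[(ii)] If $\Gamma$ is in general position, then $\mathcal X(U)\ge-C\mathcal R$ and $\ell D(U,L)^2\le C(\eta+\mathcal R)$. Moreover, $F_{\eps,\delta}(U,K)\le C_K(\eta+\mathcal R)$ for every compact set $K$ disjoint from $L\cup\Gamma$.
\end{itemize}
\end{proposition}

\begin{proof}
Assume \eqref{eq:regime} for now. Take $L$, $d$ and $Y$ from Lemma \ref{lem:fine}, and put $E=(\eta+\kappa)/\ell$. Then $\zeta\le E\le C$.

\emph{Step 1: energy near $\Gamma$.} The set $Y'=\{\dist(\cdot,\Gamma)\le2s\}\setminus O_3$ is disjoint from $Y$ by Lemma \ref{lem:curve}(a). Let $S\subset\gamma_i$ be a segment, and let $t\in S$ be at distance at least $4\zeta$ from its ends. Except for a set of $t$ of measure at most $C\ell\eps^{1/8}\le\zeta$, the normal hyperplane at $t$ is regular for $w_i$. In it, choose a sphere centred at $t$, of radius between $s/2$ and $s$, that misses all the balls. On this sphere $w_i$ has degree $\pm1$. So there is a vortex within distance $s$ of $t$, and the normal disc of radius $2s$ at $t$ has energy at least $q$. Therefore $\mu(Y')\ge q|\Gamma|-C$. With \eqref{eq:mu} and \eqref{eq:fine} this gives
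\begin{equation}\label{eq:first}
\mathcal X(U)\ge c\ell d^2-C\kappa,\qquad\mu\big(\R^n\setminus(Y\cup Y')\big)\le CE\ell .
\end{equation}

\emph{Step 2: the flat distance.} We show that
\begin{equation}\label{eq:flat}
D(U,L)\le C(d+E).
\end{equation}
Let $V=(\star Ju_i)*\chi_s$, which is supported in $B_{11}$. By \eqref{eq:Jw} and Lemma \ref{lem:jac},
\[
|V|(x)\le\frac{C\mu(B_{2s}(x))}{s^n\ell}+\omega|\Gamma_i*\chi_s|(x)+\zeta .
\]
If $x\notin O_2$ and $\dist(x,\Gamma)\le4s$, then $V(x)=0$, because $B_s(x)$ misses $\Omega_\delta$. At all other points $B_{2s}(x)$ misses $Y'$, and the integral of the second term over these points is at most $C\zeta$. By \eqref{eq:first},
\[
\int\dist(x,L)|V|\,dx\le\frac C\ell\int_{\R^n\setminus Y'}\big(\dist(x,L)+2s\big)\,d\mu+C\zeta\le C(d+E).
\]
The current $\star Ju_i$ has boundary $\omega(\delta_{P_N}-\delta_{P_i})$ and mass at most $C\ell$. By the homotopy formula for translations, adding to $V$ a current of mass at most $Cs$ produces a current $V'$ with $\Fl(V'-\star Ju_i)\le Cs\ell$.

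Let $\pi\colon\R^n\to L$ be a Lipschitz retraction, which exists because $L$ is a polygonal tree. Then $|\pi(x)-x|\le C\dist(x,L)$, and the homotopy formula gives $\Fl(V'-\pi_\#V')\le C(d+E)$. By the constancy theorem, a normal $1$-current in a tree is determined by its boundary. Hence $\pi_\#V'=\omega\Lambda_i$. This proves \eqref{eq:flat}, and (i) follows from \eqref{eq:first}.

\emph{Step 3: cross-sections.} Let $\Gamma$ be in general position. Then the segments of $L\cup\Gamma$ meet only at common ends, and at positive angles. Fix $\delta_1>0$ small, independent of $\eps$ and $\delta$, so that their tubes $Z(S,\delta_1)$ are pairwise disjoint. Let $Z_t$ be the cross-section of the tube at $t\in S$, and let $2R(t)=\delta_1\rho_S(t)$ be its radius. Put
\[
r=C_3(d+\zeta),\qquad S^r=\{t\in S:\dist(t,\partial S)\ge r\}.
\]
If $C_3$ is large, then for $t\in S^r$ we have $R(t)\ge d+5s$ and $Z_t\cap O_4=\emptyset$. For $S\subset\Gamma$ we also have $Z_t\cap Y=\emptyset$.

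For $S\subset\Gamma$, apply Lemma \ref{lem:balls}(b) to the vortices of Step 1, with radius $R(t)$ on $S^r$ and radius $s$ elsewhere. Since $\log R(t)$ is integrable,
\begin{equation}\label{eq:Gam}
\mu(Z(S,\delta_1)\setminus Y)\ge\beta\mathcal H^1(S)\ell-C(1+r\kappa).
\end{equation}

Now let $S\subset\lambda_i$ be an edge of $L$ and let $t\in S^r$. For $C_3$ large, the closed $(d+4s)$-neighbourhood of $L$ is a round cylinder near $t$, and the neighbourhoods of the two components of $L\setminus\{t\}$ overlap only there. So the normal disc of radius $d+4s$ at $t$ separates $P_i$ from $P_N$ in this neighbourhood. By Lemma \ref{lem:fine}, this disc meets $X_i$ for all $t\in S^r$ outside a set of measure $C\zeta$.

By Lemma \ref{lem:curve}(b), after discarding a set of measure $C\zeta$ from $S^r$, every $w_i$ with $S\subset\lambda_i$ has a vortex in $Z_t$ within distance $d+5s$ of $t$. The disc of radius $R(t)$ around this vortex lies in $Z_t$.

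\emph{Step 4: energy at large scales.} At each remaining $t$, Minkowski's inequality gives $\int_{Z_t}\Psi(e_1,\dots,e_{N-1})\ge qm_S^\alpha$. Call $t$ \emph{bad} if $\int_{Z_t}e_i\ge\frac43\beta\ell$ for some $i$ with $S\subset\lambda_i$, and \emph{good} otherwise. At a bad point the bound improves to $qm_S^\alpha+c\ell$, also when $\alpha=0$. Sum over the edges, add \eqref{eq:Gam}, and compare with
\[
\mu(\R^n)\le q(I_\alpha+|\Gamma|)+CE\ell .
\]
It follows that the bad points have measure at most $C(r+E)$.

By Lemma \ref{lem:curve}(c), $Y\setminus O_4$ is covered by at most $C/s$ balls of radius $8s$. If $\nu(t)$ of them meet $Z_t$, then $\int_S\nu\,dt\le C$. At a good point, Lemma \ref{lem:balls}(c) and Minkowski's inequality give
\[
\int_{Z_t\setminus Y}\Psi(e_1,\dots,e_{N-1})\ge m_S^\alpha\Big(\beta\log\frac{R(t)}s-C(1+\nu(t))\Big).
\]
Integrating over the good points and using $|\log s|\le C\kappa$, we obtain
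\begin{equation}\label{eq:coarse}
\sum_{S\subset L}\mu(Z(S,\delta_1)\setminus Y)\ge\beta I_\alpha|\log s|-C\big(1+(r+E)\kappa\big).
\end{equation}

Let $Y''$ be the union of $Y$ and all the tubes $Z(S,\delta_1)$. The estimates \eqref{eq:fine}, \eqref{eq:Gam} and \eqref{eq:coarse} concern disjoint subsets of $Y''$. Since $q+\beta|\log s|=\beta\ell-C_0$, their sum is
\begin{equation}\label{eq:sum}
\begin{aligned}
\mu(Y'')-\beta(I_\alpha+|\Gamma|)\ell&\ge c\ell d^2-C\big(1+(d+E)\kappa\big)\\
&\ge\tfrac c2\ell d^2-C\mathcal R-C\eta\kappa/\ell .
\end{aligned}
\end{equation}
The left side is at most $\mathcal X(U)+1$. If $\mathcal X(U)\le0$, then $\eta=0$ and so $\mathcal X(U)\ge-C\mathcal R$. In all cases $\ell d^2\le C(\eta+\mathcal R)$. Also $\ell E^2\le C(\eta+\mathcal R)$, so \eqref{eq:flat} gives the bound on $D(U,L)$.

Given $K$, repeat Steps 3 and 4 with $\delta_1$ so small that the tubes miss $K$. The constants and $\eps_0$ now depend on $K$. If $Y$ misses $K$, then \eqref{eq:mu} and \eqref{eq:sum} give
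\[
F_{\eps,\delta}(U,K)\le\tilde F(U)+1-\mu(Y'')\le C_K(\eta+\mathcal R).
\]
Otherwise $d\ge c_K$. Then $\ell\le C_K(\eta+\mathcal R)$, and the bound follows from $\tilde F(U)\le M\ell$.

\emph{Step 5: the remaining parameters.} If \eqref{eq:regime} fails, then $\ell\le C\kappa$ and $\ell\le C\mathcal R$. So we only need $D(U,L)\le C$. For $\eps>\eps_0$ this follows from $\|{\star Ju_i}\|\le C$, since a cycle of bounded mass in $B_{12}$ has bounded flat norm. For $\eps\le\eps_0$, Lemma \ref{lem:jac} shows that the cycle $(\star J\hat w_i)*\chi_{1/\ell}$ has bounded mass. It is within flat distance $\|{\star J\hat w_i}\|/\ell\le C$ of $\star J\hat w_i$. We conclude by \eqref{eq:Jw}, which does not depend on \eqref{eq:regime}.
\end{proof}

\subsection{Upper-bound inequality and behaviour of minimizers}

The next construction follows the approach of \cite{ABO1,BOO}. We give the details because the constant must not depend on $\delta$.

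\begin{proposition}[Upper-bound inequality]\label{prop:upper}
Let $L\subset B_{10}$ be a polygonal tree network with $L\cap\Gamma=A$. There are $\delta_L,C_L>0$ such that, for $0<\eps\le\delta\le\delta_L$, some $U\in H^\delta$ satisfies
\[
\tilde F(U)\le\beta\big(I_\alpha(L)+|\Gamma|\big)\ell+C_L,\qquad D(U,L)\le C_L\eps .
\]
\end{proposition}

\begin{proof}
\emph{Step 1.} Orient the edges of $L$ towards $P_N$. Fix $i$ and let $\Sigma=\lambda_i\cup\gamma_i$, which is a closed oriented polygon. For a segment $S$ of $L\cup\Gamma$, put $\phi_S=x''/|x''|$ if $S\subset\Sigma$ and $\phi_S=y_0$ otherwise. We construct $\delta_L>0$, a finite set $V$ and a map $\phi$ into $\mathbb S^{k-1}$, locally Lipschitz in $\R^n\setminus(\Sigma\cup V)$, such that:
\begin{itemize}
\item $\phi=\phi_S$ on each tube $Z(S,\delta_L)$, and these tubes are disjoint;
\item $\phi=y_0$ outside $B_{10}$;
\item $|D\phi|\le C/\dist(\cdot,V)$ outside the tubes.
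\end{itemize}

Choose $r$ so that the closed balls $\bar B_{4r}(v)$ around the vertices of $L\cup\Gamma$ are disjoint, lie in $B_{10}$, and meet only segments ending at $v$. Choose disjoint convex polytopes $D_S\subset B_{10}$, where $D_S$ is a neighbourhood of $S\setminus\bigcup_vB_r(v)$ that meets no vertex and no other segment. Let $D_\infty$ be the closed exterior of a convex polytope in $B_{10}$ that contains all these sets in its interior. Put $D=D_\infty\cup\bigcup_SD_S$.

Triangulate $\R^n$ with $D$ as a subcomplex, so finely that every simplex meeting $\Sigma$ lies in some $D_S$ or in some $B_{2r}(v)$. After a small translation of $D$ and of the triangulation, $\Sigma$ misses the $(k-1)$-skeleton and is transverse to the $k$-simplices.

Set $\phi=\phi_S$ on $D_S$ and $\phi=y_0$ on $D_\infty$. Since $\mathbb S^{k-1}$ is $(k-2)$-connected, $\phi$ has a Lipschitz extension to the $(k-1)$-skeleton. The integer $k$-cochain $F\mapsto\deg(\phi,\partial F)-\Sigma\cdot F$ is a cocycle that vanishes on $D$. The components of $D$ are convex or homotopy equivalent to $\mathbb S^k$, so
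\[
H^k(\R^n,D;\mathbb Z)\cong H^{k-1}(D;\mathbb Z)=0 .
\]
By inserting suitable degrees in the $(k-1)$-simplices outside $D$, we can therefore make this cochain vanish.

Now $\phi$ has a Lipschitz extension to the remaining $k$-simplices that miss $\Sigma$. Extend it to the remaining $n$-simplices that miss $\Sigma$, homogeneously of degree zero about their centres. This defines $\phi$ outside the balls $B_{2r}(v)$. Choose $r'\in(3r,4r)$ so that the spheres $\partial B_{r'}(v)$ avoid those centres. In $B_{r'}(v)$, redefine $\phi$ as the zero-homogeneous extension of its boundary values. Each $\phi_S$ is zero-homogeneous about the ends of $S$, so $\phi$ has the required properties.

\emph{Step 2.} Replace $\phi_S$ by $\Phi_S$ in $Z(S,\delta_L)$ for $S\subset\Sigma$. For $\eps\le\delta\le\delta_L$ the result has the form $\tilde u_i$. Do this for every $i$, using the same coordinates on shared edges. We obtain $U\in H^\delta$.

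The energy density is $m_S^\alpha e_\eps(\Phi_S)$ in the tubes around $L$, and $e_\eps(\Phi_S)$ in those around $\Gamma$. Outside the tubes the energy is bounded, because $k<n$, and the Jacobians vanish. Both assertions follow from \eqref{eq:Phi} and the description of $\star J\Phi_S$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $n\ge3$, $N\ge2$ and $0\le\alpha\le1$, and let $m(\eps,\delta)=\inf_{H^\delta}F_{\eps,\delta}$.
\begin{itemize}
\item[(i)] Let $\Gamma$ be arbitrary, and let $\delta=\delta(\eps)\to0$ with $|\log\delta|=o(|\log\eps|)$. Then $m(\eps,\delta)/|\log\eps|\to\beta I_\alpha$. If $U_\eps\in H^\delta$ and $F_{\eps,\delta}(U_\eps)\le m(\eps,\delta)+o(|\log\eps|)$, then
\[
\min_{L\text{ optimal}}D(U_\eps,L)\to0 .
\]
\end{itemize}
If $\Gamma$ is in general position, there are $\delta_0,C>0$ such that the following hold for all $0<\eps\le\delta\le\delta_0$.
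\begin{itemize}
\item[(ii)] The minimal energy satisfies
\[
-C\Big(1+\frac{|\log\delta|^2}{|\log\eps|}\Big)\le m(\eps,\delta)-\beta I_\alpha|\log\eps|-\beta|\Gamma||\log\delta|\le C .
\]
\item[(iii)] If $U\in H^\delta$ and $F_{\eps,\delta}(U)\le m(\eps,\delta)+\eta$ with $0\le\eta\le|\log\eps|$, there is an optimal network $L$ such that
\[
\sum_{i=1}^{N-1}\Fl(\star Ju_i-\omega\Lambda_i)\le C\bigg(\sqrt{\frac{1+\eta}{|\log\eps|}}+\frac{|\log\delta|}{|\log\eps|}\bigg).
\]
Moreover, for every compact set $K$ disjoint from $L\cup\Gamma$,
\[
F_{\eps,\delta}(U,K)\le C_K\Big(1+\eta+\frac{|\log\delta|^2}{|\log\eps|}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
For (i), add the midpoints of the edges to the vertices of an optimal network, and perturb generically all the vertices outside $A$. Since $n\ge3$, this gives polygonal tree networks $L'$ with $L'\cap\Gamma=A$ and $I_\alpha(L')$ arbitrarily close to $I_\alpha$. Proposition \ref{prop:upper} and \eqref{eq:excess} then give $\mathcal X(U_\eps)\le o(\ell)$. Since $\kappa=o(\ell)$, both claims follow from Proposition \ref{prop:lower}(i).

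In general position, Proposition \ref{prop:upper} applies to an optimal network itself. With \eqref{eq:excess} it gives the upper bound in (ii). It also gives $\mathcal X(U)\le\eta+C$ for $U$ as in (iii). Proposition \ref{prop:lower}(ii) yields the remaining assertions.
\end{proof}

In particular, let $|\log\delta|\le|\log\eps|^{1/2}$, which for small $\eps$ includes every fixed $\delta\le\delta_0$. Then the error in (ii) is bounded, and minimizers converge at rate $|\log\eps|^{-1/2}$. Their energy also stays bounded away from $L\cup\Gamma$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\Gamma$ be in general position.
\begin{itemize}
\item[(i)] Let $\delta=\eps^\theta$, with $0<\theta\le1$ and $(1-\theta)|\Gamma|<I_\alpha$. If $F_{\eps,\delta}(U_\eps)\le m(\eps,\delta)+o(\ell)$, then along no sequence $\eps\to0$ do the Jacobians of $U_\eps$ converge to an optimal network. For every $\theta\in(0,1]$ such a $\Gamma$ exists, already for $N=2$.
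\item[(ii)] For small $\eps$, and $\delta\le\delta_0$ with $|\log\delta|\le\ell^{1/2}$, there is $U\in H^\delta$ with $F_{\eps,\delta}(U)\le m(\eps,\delta)+C$ and $D(U,L)\ge c\ell^{-1/2}$ for every optimal network $L$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We let the vortex lines run along the tubes. Fix $y_1\in\R^k$ with $|y_1|=2$, and a reflection $Q$. By Hopf's theorem there is a locally Lipschitz map $V\colon\{|y|\ge1\}\setminus\{y_1\}\to\mathbb S^{k-1}$ that equals $y$ for $|y|=1$, equals $y_0$ for $|y|\ge3$, and equals $Q(y-y_1)/|y-y_1|$ in $B_{1/2}(y_1)$.

Put $V_\eps=\min\{1,2\delta|y-y_1|/\eps\}V$. Define $u_i=V_\eps(x''/(\delta\rho_S(x')))$ in $Z(S,3\delta)\cap\Omega_\delta$ for $S\subset\gamma_i$, and $u_i=y_0$ elsewhere. Since $|\partial_{x'}u_i|\le C\delta|D_{x''}u_i|$,
\[
m(\eps,\delta)\le(1+C\delta^2)\beta|\Gamma|\log(\delta/\eps)+C=\big(\beta(1-\theta)|\Gamma|+o(1)\big)\ell .
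\]
We now use the lower bound for a single map \cite{ABO2,CO}: if $\star Ju_\eps\to\omega T$ in the flat norm of a bounded Lipschitz domain, then $\liminf\ell^{-1}\int e_\eps(u_\eps)\ge\beta\|T\|$ in that domain. Suppose that $D(U_\eps,L)\to0$ for an optimal $L$. Apply this bound in disjoint thin cylinders, away from $\Gamma$, around compact parts of the open edges of $L$. By Minkowski's inequality, $\liminf\ell^{-1}F_{\eps,\delta}(U_\eps)\ge\beta I_\alpha$, a contradiction. For $N=2$ the ratio $|\Gamma|/I_\alpha$ can be arbitrarily close to $1$.

(ii) Take the map of Proposition \ref{prop:upper} for an optimal network $L$, and let $S$ be an edge of $L$. Let $X$ be a smooth field, compactly supported in $Z(S,\delta_L)$ and equal to $\chi(x')\nu$ near $S$. Here $\nu\perp S$ is a unit vector and $0\le\chi\not\equiv0$. Compose the map with $x\mapsto x+aX(x)$, where $a=\ell^{-1/2}$.

Near $S$ this is a shear that preserves volume. Outside the core $\Phi_S$ does not depend on $x'$, so its energy density is multiplied by at most $1+Ca^2$. The core and the rest of the support of $X$ contribute $O(1)$. By Theorem \ref{thm:main}(ii), the energy is at most $m(\eps,\delta)+C$.

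Up to a flat error $C\eps$, the new Jacobians are obtained by replacing $S$ with the graph of $-a\chi\nu$. Testing with the form $(\nu\cdot x'')\,dx'$ shows that $D(U,L)\ge ca$. The other optimal networks remain at a fixed positive distance.
\end{proof}

\begin{remark}
Proposition \ref{prop:sharp}(ii) concerns maps with bounded excess, and exact minimizers might converge faster. We do not identify the bounded term in Theorem \ref{thm:main}(ii). Nor do we claim that the error $|\log\delta|^2/|\log\eps|$ is optimal when $|\log\eps|^{1/2}\ll|\log\delta|\ll|\log\eps|$.
\end{remark}

\end{document}
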